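# Which Convex Broyden Updates Identify Active Manifolds with Unit Steps?

Claude

*Autonomous unpublished manuscript*

**Abstract** In 2011, Hare [6] proved that convergent iterates of the Tseng–Yun method for minimizing $f+P$ reach the active manifold of a nondegenerate minimizer in finitely many steps, provided the Hessian approximations are bounded. We determine when boundedness can be dropped if the approximations come from the convex Broyden class, which runs from BFGS to DFP. We take $f\in\mathscr C^2$ and $P$ convex and partly smooth. We consider convergent runs in which every secant pair has positive curvature and every unit step passes the Armijo test.

For strongly convex $f$, identification is guaranteed for every member of the class except DFP. For convex $f$, it is guaranteed for BFGS alone. For general $f$, it is guaranteed for no member. Every counterexample is an $\ell_1$ problem in at most four variables, whose iterates converge to a sharp global minimizer and never meet its active manifold. BFGS fails from suitable starting points for an open set of objectives, one of which is quadratic on a convex region containing the run. For another objective, it fails from an open set of starting data.

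**Key Words:** Active Constraint Identification, Partly Smooth, Proximal Quasi-Newton Method, Broyden Class

**AMS 2020 Subject Classification:** Primary: 90C53, 65K05. Secondary: 49J52, 90C26.

## 1.1 Introduction

Our subject is the regularization problem

$$\min_x\{F(x):=f(x)+P(x)\},\tag{1.1}$$

in which $f\in\mathscr C^2(\mathbf R^n)$ and $P$ is a nonsmooth function such as $\|x\|_1$. With unit steps and all coordinates updated together, the method of Tseng and Yun [14] reads

$$x^{k+1}=\operatorname{argmin}_x\{\langle\nabla f(x^k),x-x^k\rangle+\tfrac12(x-x^k)'H^k(x-x^k)+P(x)\}.\tag{1.2}$$

Suppose the iterates converge to a nondegenerate minimizer, at which $P$ is prox-regular and partly smooth relative to a manifold $\mathscr M$. Hare [6, Thm 1.3.1] showed that $x^k\in\mathscr M$ for all large $k$ if the matrices $H^k$ are positive definite and bounded. Lee [8] extended this to inexact subproblem solutions, again for bounded matrices. For trust region methods with simple bounds, Conn, Gould and Toint [3] allowed unbounded matrices, under assumptions that tie their growth to the decrease of the objective.

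The classical secant updates come with no such bounds. They do contain information about $f$, so one may hope that the theorem holds for them without any growth assumption. We settle this for the convex Broyden class, whose parameter $\phi$ ranges over $[0,1]$. For convex $P$, and runs with positive curvatures and unit Armijo steps, the following table shows when identification is guaranteed.

| $f\in\mathscr C^2$ | BFGS ($\phi=0$) | $0<\phi<1$ | DFP ($\phi=1$) |
|---|---|---|---|
| strongly convex | yes | yes | no |
| convex | yes | no | no |
| arbitrary | no | no | no |

The closest earlier counterexamples concern convergence rather than identification. Dai [4], Mascarenhas [12] and Diao [5] showed that BFGS need not converge on smooth nonconvex functions. Liu, Wang, Wen, Yuan and Zhang [11] showed that DFP need not converge on strongly convex functions. Xie [15] found a self-similar cycle along which BFGS, applied directly to a nonsmooth convex function as in [10], converges to a nonstationary point. In our examples the iterates do converge to the global minimizer, and every hypothesis of Hare's theorem holds except boundedness.

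Several tools are borrowed. The positive results start from the trace estimates of Powell [13], Byrd, Nocedal and Yuan [2], and Byrd and Nocedal [1]. Prescribing a run and then interpolating an objective is the method of [4, 12]. Our DFP example follows [11] in using two-step cycles and local corrections to a quadratic. The other examples use the kinks of the $\ell_1$ norm: one large eigenvalue of $H^k$ passes the iterate from each coordinate axis to the next.

Section 1.2 fixes the terminology. Section 1.3 proves the entries of the table, which are collected in Theorem 1.3.8. Section 1.4 discusses the scope of the results.

## 1.2 Definitions and Notations

Throughout, $P$ is proper, lsc and convex. We write $|\cdot|$ for the Euclidean norm and a prime for transposition. In each dimension, $\chi$ is a fixed $\mathscr C^\infty$ function with values in $[0,1]$, equal to $1$ for $|x|\le1/2$ and to $0$ for $|x|\ge1$.

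**Definition 1.2.1 (nondegenerate minimizer)** *Following [9], $P$ is* partly smooth *at $\bar x$ relative to a $\mathscr C^2$ manifold $\mathscr M\ni\bar x$ if the following hold:*

i. *$P|_{\mathscr M}$ is $\mathscr C^2$ near $\bar x$;*

ii. *$\partial P|_{\mathscr M}$ is nonempty near $\bar x$ and continuous at $\bar x$;*

iii. *the affine span of $\partial P(\bar x)$ is parallel to the normal space of $\mathscr M$ at $\bar x$.*

*If also $\bar x\in\operatorname{argmin}F$ and $-\nabla f(\bar x)\in\operatorname{rint}\partial P(\bar x)$, we call $\bar x$ a* nondegenerate minimizer *with* active manifold *$\mathscr M$.*

We use the following case of a theorem of Hare and Lewis [7, Thm 5.3], applied to $F$ as in [6].

**Theorem 1.2.2 (identification criterion)** *Let $\bar x$ be a nondegenerate minimizer with active manifold $\mathscr M$. If $x^k\to\bar x$, $F(x^k)\to F(\bar x)$ and $\operatorname{dist}(0,\partial F(x^k))\to0$, then $x^k\in\mathscr M$ for all large $k$.*

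Put
$$s^k=x^{k+1}-x^k,\quad y^k=\nabla f(x^{k+1})-\nabla f(x^k),\quad \tau_k=\langle s^k,y^k\rangle,\quad q_k=\langle s^k,H^ks^k\rangle.$$
With the index $k$ omitted on the right, the Broyden update is

$$H^{k+1}=H-\frac{Hss'H}{q}+\frac{yy'}{\tau}+\phi\,q\,vv',\qquad v=\frac y\tau-\frac{Hs}q.\tag{1.3}$$

It preserves positive definiteness when $\tau>0$. Fix an Armijo parameter $\sigma\in(0,1/2)$.

**Definition 1.2.3 (run)** *A* $\phi$-run *is an infinite sequence generated by (1.2) and (1.3) from $x^0\in\operatorname{dom}P$ and a symmetric $H^0\succ0$, such that for every $k$ we have $\tau_k>0$ and*

$$F(x^{k+1})\le F(x^k)+\sigma\Delta_k,\qquad \Delta_k:=\langle\nabla f(x^k),s^k\rangle+P(x^{k+1})-P(x^k).\tag{1.4}$$

Thus the Armijo search of [14], started at step length one, never backtracks during a run.

**Definition 1.2.4 (failing run)** *A problem is* sharp *if $P=\|\cdot\|_1$, $\|\nabla f(0)\|_\infty<1$, and $F(x)\ge F(0)+c\|x\|_1$ for some $c>0$ and all $x$. A run on a sharp problem* fails *if $x^k\to0$ and $x^k\ne0$ for every $k$.*

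In a sharp problem the origin is a nondegenerate minimizer with $\mathscr M=\{0\}$. A failing run therefore never meets the active manifold.

## 1.3 Active Manifold Identification and Its Failure

### 1.3.1 Updates That Identify

**Theorem 1.3.1 (identification without boundedness)** *Let $f\in\mathscr C^2$ be convex, and let a $\phi$-run converge to a nondegenerate minimizer $\bar x$ with active manifold $\mathscr M$. Suppose that either $\phi=0$, or $0\le\phi<1$ and $\nabla^2f(\bar x)\succ0$. Then $x^k\in\mathscr M$ for all large $k$.*

*Proof.* Put $w_k=|H^ks^k|^2/q_k$. We first show that

$$\sum_{j\le k}w_j=O(k).\tag{1.5}$$

Taking traces in (1.3) gives
$$\operatorname{tr}H^{k+1}=\operatorname{tr}H^k-w_k+|y^k|^2/\tau_k+\phi q_k|v^k|^2.$$
The ratio $|y^k|^2/\tau_k$ is bounded, because $y^k$ is the image of $s^k$ under a bounded positive semidefinite average of Hessians. The traces are positive, so (1.5) follows when $\phi=0$.

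In the second case let $Q=\nabla^2f(\bar x)$. Replace $s,y,H$ by $Q^{1/2}s$, $Q^{-1/2}y$, $Q^{-1/2}HQ^{-1/2}$. This preserves (1.3) and changes $w_k$ by a factor bounded above and away from zero. In the new variables $y/\tau=s/|s|^2+o(1/|s|)$. Also
$$q\left|\frac{s}{|s|^2}-\frac{Hs}{q}\right|^2=w-\frac q{|s|^2},$$
and in particular $q/|s|^2\le w$. Hence $q|v|^2\le(1+o(1))w$, and
$$\operatorname{tr}H^{k+1}\le\operatorname{tr}H^k-(1-\phi-o(1))w_k+O(1).$$
This gives (1.5) again. We return to the original variables.

Let $E_k=F(x^k)-F(\bar x)$. Optimality in (1.2) means $-\nabla f(x^k)-H^ks^k\in\partial P(x^{k+1})$. The subgradient inequality, evaluated at $x^k$, gives $\Delta_k\le-q_k<0$. By (1.4), $E_k$ is strictly decreasing, hence positive, and $\Delta_k\to0$. Evaluating the same inequality at $\bar x$, and using convexity of $f$, gives
$$E_k\le|\Delta_k|+|H^ks^k|\,|x^{k+1}-\bar x|\le|\Delta_k|+\sqrt{w_k|\Delta_k|}\,|x^{k+1}-\bar x|.$$
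Thus $E_k^2\le\varepsilon_k(1+w_k)|\Delta_k|$, where $\varepsilon_k=|\Delta_k|+|x^{k+1}-\bar x|^2\to0$. By (1.4),
$$\frac1{E_{k+1}}-\frac1{E_k}\ge\frac{\sigma|\Delta_k|}{E_k^2}\ge\frac{\sigma}{\varepsilon_k(1+w_k)}.$$
Summing and applying the Cauchy–Schwarz inequality, we obtain
$$\frac1{E_{2k}}\ge\frac{\sigma k^2}{(\sup_{j\ge k}\varepsilon_j)\sum_{j=k}^{2k-1}(1+w_j)}.$$
With (1.5) and monotonicity, this shows $kE_k\to0$. Therefore
$$|H^ks^k|^2=w_kq_k\le O(k)\,E_k/\sigma\to0.$$
Since $y^k-H^ks^k\in\partial F(x^{k+1})$, Theorem 1.2.2 applies. ∎

### 1.3.2 Failure of DFP on a Strongly Convex Problem

The next run alternates very short steps with longer ones. During each short step, a small change in the Hessian makes the large eigenvalue of $H^k$ grow.

**Theorem 1.3.2 (DFP)** *For each $\varepsilon\in(0,1)$ there is $f\in\mathscr C^2(\mathbf R^2)$, with $\nabla f(0)=0$ and $\|\nabla^2f-I\|\le\varepsilon$ everywhere, such that $f+\|\cdot\|_1$ is sharp and has a failing DFP run from some $x^0$ and $H^0\succ0$.*

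*Proof.* We construct the run in the open positive quadrant. There the step is $s=-WG$, with $W=H^{-1}$ and $G=\nabla F$. Let $\perp$ denote counterclockwise rotation by a right angle. In the plane, the inverse form of DFP is

$$W^+=\frac{ss'}{\tau}+W-\frac{Wyy'W}{y'Wy}=\frac{ss'}\tau+\frac{\det W}{y'Wy}\,y^\perp(y^\perp)'.\tag{1.6}$$

*Part i) Steps and gradients.* Cycles of two steps are indexed by $j\ge j_0$, where $j_0$ is large. All $O$-constants are absolute. Put
$$p_j=(-1)^jj^{-2/3},\qquad\beta_j=(-1)^jj^{-1/6}.$$
Cycle $j$ starts with a frame $n_j=(\cos\theta_j,\sin\theta_j)$, $u_j=n_j^\perp$, and with

$$G_j=r_j\Big(n_j-\frac{\gamma_j}{p_j}u_j\Big),\qquad W_j=\mu_ju_ju_j'+\gamma_jn_jn_j',\tag{1.7}$$

$$1\le r_j\le2,\qquad|\mu_j-1|\le j^{-6},\qquad0<\gamma_j\le j^{-10}.\tag{1.8}$$

The initial values are $\theta=0$, $r=2$, $\mu=1$ and $\gamma=j_0^{-10}$.

Let $(\tilde n,\tilde u)$ be the frame rotated by $\psi_j=\arctan(p_j/\mu_j)=p_j+O(j^{-2})$. The first step is $s_j=-W_jG_j=\ell\tilde u$, where $0\ne\ell=O(\gamma_jj^{2/3})$. Prescribe the gradient difference $y_j=\ell(\tilde u+\beta_j\tilde n)$. The curvature is $\ell^2>0$, and (1.6) gives
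$$\tilde W=\tilde u\tilde u'+\tilde\gamma(\tilde n-\beta_j\tilde u)(\tilde n-\beta_j\tilde u)',\qquad 0<\tilde\gamma=\det\tilde W\le\frac{\gamma_j}{(\cos\psi_j+\beta_j\sin\psi_j)^2}.$$

The new gradient is $\tilde G=G_j+y_j=r_jn_j+O(j^{-9})$. The second step is therefore
$$S_j=-\tilde W\tilde G=r_j\sin\psi_j\,\tilde u+O(j^{-9}).$$
Define the next frame by $S_j=\Lambda u_{j+1}$, with
$$\theta_{j+1}=\theta_j+\psi_j+O(j^{-8}),\qquad\Lambda=r_j\sin\psi_j+O(j^{-9}).$$
Set $r_{j+1}=\langle\tilde G,n_{j+1}\rangle$ and $\gamma_{j+1}=\tilde\gamma/(u_{j+1}'\tilde Wu_{j+1})$. Since $\cos\psi_j+\beta_j\sin\psi_j=1+j^{-5/6}+O(j^{-4/3})$, we obtain
$$r_{j+1}=r_j\big(1-\tfrac12j^{-4/3}+O(j^{-2})\big),\qquad \gamma_{j+1}\le(1-j^{-5/6})\gamma_j\le(j+1)^{-10}.$$
In particular $r_j$ decreases, and its total decrease is $O(j_0^{-1/3})$.

Prescribe $G_{j+1}$ by (1.7). The choice of $r_{j+1}$ gives
$$Y_j:=G_{j+1}-\tilde G=\hat\Lambda u_{j+1},\qquad\hat\Lambda=\Lambda+O(j^{-8}).$$
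So the second curvature is positive too. By (1.6), the new matrix has the form (1.7), with $\mu_{j+1}=\Lambda/\hat\Lambda=1+O(j^{-7})$. This restores (1.8).

*Part ii) Positions.* The numbers $r_j$ decrease to a limit $r_\infty\ge1$, with $r_j-r_\infty\ge\frac12j^{-1/3}$. Because $p_j$ alternates, $\theta_j=\theta_\infty+O(j^{-2/3})$. Let $G_\infty=r_\infty n_\infty$ be the limiting gradient, and put
$$X_j=-\sum_{i\ge j}(s_i+S_i),\qquad h_j=G_j-G_\infty-X_j=\sum_{i\ge j}(s_i-y_i+S_i-Y_i)=O(j^{-7}).$$
Then
$$X_j=(r_j-r_\infty)n_\infty+O(j^{-2/3}),\qquad|X_j+G_\infty|=r_j+O(j^{-7}).$$

Rotate the construction, and multiply all positions and gradients by $\sqrt2/r_\infty$, so that $G_\infty=(1,1)$. This preserves the iteration and the orders of all estimates. By the first relation above, $X_j$ and $X_j+s_j$ lie in the open positive quadrant and tend to $0$. By the second, and since $r_j-r_{j+1}\ge\frac14j^{-4/3}$, the discs of radius $j^{-2}$ about the $X_j$ are disjoint. None of them contains the origin.

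*Part iii) The objective.* Let $B_j=\beta_j(\tilde u\tilde n'+\tilde n\tilde u')$, using the frame of cycle $j$, and define
$$f(x)=\tfrac12|x|^2+\sum_{j\ge j_0}\chi\big(j^2(x-X_j)\big)\Big[\langle h_j,x-X_j\rangle+\tfrac12(x-X_j)'B_j(x-X_j)\Big].$$
The summands have disjoint supports and $\mathscr C^2$ norms $O(j^{-1/6})$. Hence $f\in\mathscr C^2$, $\nabla f(0)=0$ and $\|\nabla^2f-I\|=O(j_0^{-1/6})$. In particular the problem is sharp. Moreover $\nabla F(X_j)=G_j$ and $\nabla F(X_j+s_j)=G_j+y_j$, so (1.2) generates the prescribed points.

It remains to check (1.4). For a short step, $|\Delta|\ge\gamma_j$ and $|s_j|^2=O(\gamma_j^2j^{4/3})$. For a long step, $|\Delta|=(1+O(j^{-7}))|S_j|^2$. In both cases Taylor's theorem bounds the change in $F$ by $(\frac12-O(j_0^{-1/6}))\Delta$. This is at most $\sigma\Delta$ when $j_0$ is large. ∎

### 1.3.3 A Cycle on the Coordinate Axes

From now on $n=4$ and $P=\|\cdot\|_1$. Coordinates are numbered $0,1,2,3$ and read modulo $4$. The shift $R$ is defined on the unit vectors by $Re_i=e_{i+1}$. We say that iteration $k$ has *state* $(b,z,D)$ if

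$$x^k=t_ke_k,\qquad H^k=\frac1{t_k}R^k\Big(D+\frac{bb'}z\Big)R^{-k}\succ0,\tag{1.9}$$

where $t_k>0$, $z>0$, $b_1=1$ and $D\succeq0$.

**Definition 1.3.3 (pattern)** *A* pattern *is a pair $(a,\bar\rho)\in\mathbf R^4\times\mathbf R$ such that:*

i. *$a_1=1$, $|a_i|<1$ for $i\neq1$, $0<\bar\rho<a_0$ and $a_3=\bar\rho a_0$;*

ii. *with $\pi_i=a_i-\bar\rho a_{i+1}$, both roots of $\pi_0\lambda^2+\pi_1\lambda+\pi_2$ have modulus less than $\bar\rho^{-1/2}$.*

*We write $\bar z=\pi_0=a_0-\bar\rho$.*

The three remaining examples all rest on one lemma.

**Lemma 1.3.4 (one step of the cycle)** *Each pattern has a norm $\nu$ on symmetric matrices and constants $\eta\in(0,\bar z)$, $L\ge1$ and $\kappa\in[\frac12,1)$ with the following property. Suppose iteration $k$ has state $(b,z,D)$ and gradient $g$, and that $|b-a|$, $|z-\bar z|$, $\nu(D)$ and $|g|$ are at most $\eta$. Then $x^{k+1}=\rho t_ke_{k+1}$, where*

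$$|\rho-(b_0-z)|\le L(\nu(D)+|g|),\qquad|\rho-\bar\rho|\le\bar\rho/10.\tag{1.10}$$

*Moreover, there is $D^+\succeq0$ with*

$$H^k-\frac{H^ks^k(s^k)'H^k}{q_k}=\frac1{\rho t_k}R^{k+1}D^+R^{-k-1},\qquad\nu(D^+)\le\kappa\,\nu(D).\tag{1.11}$$

*Proof.* The substitution $x=t_kR^k\tilde x$ reduces the claim to $k=0$ and $t_k=1$. Put
$$\rho=\frac{b_0+z(D_{10}-1-g_1)}{1+zD_{11}},\qquad s=\rho e_1-e_0,\qquad\xi=-g-Hs.$$
Then $\xi_1=1$. At $(b,z,D,g)=(a,\bar z,0,0)$ we have $\rho=\bar\rho$ and $\xi=a$. So for small $\eta$ we have $\rho>0$ and $\xi\in\partial P(\rho e_1)$, which means that $\rho e_1$ solves (1.2). The formula for $\rho$ gives (1.10).

Let $C$ be the left side of (1.11), and let $\Pi=I-sb'/(b's)$. Since $b'\Pi=0$, every vector $u$ satisfies
$$0\le u'Cu=\min_\lambda\,(u+\lambda s)'H(u+\lambda s)\le(\Pi u)'D(\Pi u).$$
Thus $0\preceq D^+\preceq\rho N'DN$, where $N=\Pi R$.

Let $\bar N$ be the value of $N$ at the pattern. The vectors $d_i=\bar\rho e_{i+1}-e_i$ form a basis, and $\bar Nd_i=d_{i+1}-(\pi_{i+1}/\pi_0)d_0$. As $\pi_3=0$, the characteristic polynomial of $\bar N$ is $\lambda^2(\pi_0\lambda^2+\pi_1\lambda+\pi_2)/\pi_0$. Hence some vector norm $|\cdot|_*$ satisfies $\bar\rho\|\bar N\|_*^2<1$. For small $\eta$, continuity gives $\rho\|N\|_*^2\le\kappa<1$. Take $\nu(D)=\max\{|u'Du|:|u|_*\le1\}$. ∎

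### 1.3.4 Failure of Every Update but BFGS on a Convex Problem

**Theorem 1.3.5 (convex objectives)** *For each $\phi\in(0,1]$ there is a convex $f\in\mathscr C^\infty(\mathbf R^4)$, with $\nabla f(0)=0$, such that $f+\|\cdot\|_1$ is sharp and has a failing $\phi$-run with $H^0=I$.*

*Proof.* Take $\bar\rho=\phi/16$ and $a=(\frac12,1,0,\frac{\bar\rho}2)$. Then $\pi_0\ge\frac7{16}$, $\pi_1=1$ and $\pi_2=-\bar\rho^2/2$. Both roots have modulus less than $4\le\bar\rho^{-1/2}$, so this is a pattern.

We choose vectors $g^k$, one at a time, to serve as $\nabla f(x^k)$. In (1.9), the term $bb'/z$ will represent the last term of (1.3), and $D$ the other three. Explicitly,
$$b=\frac{R^{-k}v^{k-1}}{v^{k-1}_{k+1}},\qquad z=\frac1{t_k\,\phi\, q_{k-1}(v_{k+1}^{k-1})^2}.$$
Wherever it is defined, the state at iteration $k$ depends continuously on $g^k$. With $\varepsilon=\eta/(2+L)$, we arrange that for the provisional value $g^k=0$,

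$$|b-a|<\eta,\qquad|b_0-\tfrac12|<\varepsilon,\qquad|z-\bar z|<\varepsilon,\qquad\nu(D)<\varepsilon,\tag{1.12}$$

$$0<\tau_{k-1}<\tfrac12(\|x^{k-1}\|_1-\|x^k\|_1),\tag{1.13}$$

$$\langle g^{k-1},x-x^{k-1}\rangle<0\quad\text{on }\Sigma_k:=\{x\ge0:\|x\|_1\le t_k\}.\tag{1.14}$$

These conditions then persist for all sufficiently small $g^k$.

*Part i) The first step.* Put $g^0=-\lambda Ra$, $s^0=\lambda Ra-e_1$ and $x^0=t_1e_1-s^0$. For any $t_1>0$, we have $-g^0-s^0=e_1\in\partial P(t_1e_1)$. So (1.2) with $H^0=I$ gives $x^1=t_1e_1$.

With $g^1=0$ we have $\tau_0=\lambda(\lambda|a|^2-\frac12)$. Let $\lambda$ decrease to $1/(2|a|^2)$. Then $\tau_0\downarrow0$, the step $s^0$ has a nonzero limit, and $\tau_0v^0$ tends to a positive multiple of $Ra$. Define $t_1$ by requiring $z=\bar z$. It follows that $t_1=O(\tau_0^2)$, $b\to a$ and $D=O(t_1/\tau_0)\to0$. On $\Sigma_1$ we have $\langle g^0,x-x^0\rangle=-\tau_0+O(t_1)$. Hence (1.12)–(1.14) hold for $k=1$ when $\lambda$ is close to its limit.

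*Part ii) Later steps.* Assume (1.12)–(1.14) at iteration $k$. Shift and scale as in Lemma 1.3.4, so that the current point is $e_0$. Compute $H,\rho,s,q$ with $g^k=0$. By (1.10), $|\rho-\bar\rho|<\eta$. Define
$$b^+=(\tfrac12,1,0,\tfrac\rho2),\qquad d=(\phi q\rho\bar z)^{-1/2}Rb^++Hs/q.$$
Since $Rb^+$ is orthogonal to $s$, we have $\langle d,s\rangle=1$. At the pattern,
$$\bar zd=\big(-\tfrac38,\ \tfrac2\phi-1,\ \tfrac4\phi,\ -\tfrac{\bar\rho}2\big).$$
We may therefore assume that $\eta$ was chosen small enough, once and for all, that

$$d_0<\min\{0,\rho d_0,\rho d_1,\rho d_2,\rho d_3\}.\tag{1.15}$$

Now take $g^k=-\alpha d$, and provisionally $g^{k+1}=0$. As $\alpha\downarrow0$, the quantities $H,\rho,s,q$ tend to the values just computed. Also $\tau_k/\alpha\to1$, $y^k/\tau_k\to d$ and $y^k(y^k)'/\tau_k\to0$. So the next state tends to $(b^+,\bar z,D^+)$, which satisfies (1.12) by (1.11). Condition (1.13) holds at $k+1$ for small $\alpha$. So does (1.14), since (1.15) checks it at the vertices of the simplex. Thus every sufficiently small $\alpha>0$ continues the induction. We also require $|g^k|\le1/k$, and impose one more smallness condition below.

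*Part iii) The objective.* Fix a convex $\Psi\in\mathscr C^\infty(\mathbf R)$ with $\Psi(u)=0$ for $u\le-1$ and $\Psi(u)=u$ for $u\ge1$. Define
$$m_k=\tfrac15\min_{x\in\Sigma_{k+1}}\langle g^k,x^k-x\rangle>0,\qquad \ell_k(x)=3m_k+\langle g^k,x-x^k\rangle,$$
$$T_kh=h+m_k\Psi\big((\ell_k-h)/m_k\big).$$
The last expression is jointly convex in $(\ell_k,h)$, nondecreasing in $h$, and at least $h$. So $T_k$ preserves the class of nonnegative convex $\mathscr C^\infty$ functions.

Let $h_{k,K}=T_k\cdots T_K0$ and $h_{K,K-1}=0$. When $\alpha\downarrow0$ at stage $K\ge1$, we have $m_K\to0$, while $\ell_K/m_K$ converges to an affine function. Hence $T_K0\to0$, and so $h_{k,K}\to h_{k,K-1}$, locally uniformly with all derivatives. We choose $\alpha$ so that, on the ball of radius $K+\|x^0\|_1$ about the origin,
$$\|h_{k,K}-h_{k,K-1}\|_{\mathscr C^K}\le2^{-K}\min\{1,m_0,\dots,m_{K-1}\}\qquad(0\le k\le K).$$

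The limits $h_k=\lim_Kh_{k,K}$ are then nonnegative, convex and $\mathscr C^\infty$. They satisfy $h_k=T_kh_{k+1}$ and $h_{k+1}(x^k)\le m_k$. As $\ell_k(x^k)=3m_k$, we have $h_k=\ell_k$ near $x^k$. As $\ell_k\le-2m_k$ on $\Sigma_{k+1}$, we have $h_k=h_{k+1}$ near $\Sigma_{k+1}$, a set that contains all later iterates. Thus $f=h_0$ satisfies $\nabla f(x^k)=g^k$ for every $k$.

By (1.10), $0\ne x^k\to0$. Hence $\nabla f(0)=0$, and convexity makes the problem sharp. Finally, (1.14) gives $-\Delta_k\ge\|x^k\|_1-\|x^{k+1}\|_1$. Convexity and (1.13) then yield
$$F(x^{k+1})-F(x^k)\le\Delta_k+\tau_k\le\Delta_k/2,$$
which implies (1.4). ∎

### 1.3.5 Failure of BFGS on Nonconvex Problems

In this subsection we take
$$a=\tfrac17(6,7,4,3),\qquad\bar\rho=\tfrac12,\qquad\bar z=\tfrac5{14}.$$
The polynomial of Definition 1.3.3 is $\frac5{14}(\lambda+1)^2$, so this is a pattern. The rank-one term in (1.9) will now represent $yy'/\tau$. The state at iteration $k+1$ then consists of $D^{k+1}=D^+$ and

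$$b^{k+1}=\frac{R^{-k-1}y^k}{y^k_{k+2}},\qquad z_{k+1}=\frac{\tau_k}{t_{k+1}(y^k_{k+2})^2}.\tag{1.16}$$

Write $\varsigma=x_0+x_1+x_2+x_3$, and define
$$f_*(x)=\tfrac12(x_0-x_2)^2+\tfrac12(x_1-x_3)^2-\tfrac52\varsigma^2\chi(3\varsigma).$$
On the slab $|\varsigma|\le1/6$ this is the quadratic $\frac12x'Ax$, where $A$ is circulant with first row $-(4,5,6,5)$. The cutoff only serves to make the origin a global minimizer.

**Theorem 1.3.6 (an open set of objectives)** *There is $\varepsilon>0$ with the following property. If $f\in\mathscr C^2(\mathbf R^4)$ satisfies $|\nabla f-\nabla f_*|\le\varepsilon$ and $\|\nabla^2f-\nabla^2f_*\|\le\varepsilon$ everywhere, then $f+\|\cdot\|_1$ is sharp and has a failing BFGS run with $H^0=I$. This run stays in the slab $|\varsigma|\le1/6$.*

*Proof.* Since $f_*\ge-\frac56|\varsigma|$, we have $F(x)-F(0)\ge(\frac16-\varepsilon)\|x\|_1$. As $|\nabla f(0)|\le\varepsilon$, the problem is sharp. Below, $O$-constants are absolute.

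Let $Z=[\bar z-\eta,\bar z+\eta]\subset(0,1)$. We construct a curve of starting points $x^0(\theta)$ and nested compact intervals $J_1\supset J_2\supset\cdots$. For $\theta\in J_k$, the first $k$ curvatures will be positive and the state at iteration $k$ will be continuous in $\theta$. For an absolute constant $K$, it will satisfy

$$t_k\le\varepsilon,\qquad|b^k-a|\le K\varepsilon,\qquad\nu(D^k)\le K\varepsilon,\qquad z_k(J_k)=Z.\tag{1.17}$$

We use the following fact. If the range of a continuous function on a compact interval contains $Z$, then the function maps some compact subinterval exactly onto $Z$.

*Part i) The first step.* Let $\hat x=\frac17(0,1,-2,2)$. Then $A\hat x=-Ra$ and $\hat x'A\hat x=0$. For $|\theta|\le1/10$ and $|\omega|\le\varepsilon$, put $x^0=\hat x+\theta(e_0-e_2)+\omega e_1$, a point of the slab. Up to an error of norm at most $\varepsilon$,
$$x^0-\nabla f(x^0)=(\tfrac37-\theta,\ 1,\ \tfrac57+\theta,\ \tfrac67)+\omega(5,5,5,6).$$
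Coordinate $1$ has derivative at least $5-\varepsilon$ in $\omega$. So a unique, continuous choice $\omega(\theta)$ makes it equal to $1+\varepsilon$. The other coordinates lie in $(-1,1)$, and hence $x^1=\varepsilon e_1$. It follows that
$$y^0=Ra-2\theta(e_0-e_2)+O(\varepsilon),\qquad\tau_0=\tfrac87\theta+4\theta^2+O(\varepsilon).$$

The expression for $z_1$ in (1.16) is negative at $\theta=-1/10$ and exceeds $1$ at $\theta=1/10$. Choose $J_1$ with $z_1(J_1)=Z$. On $J_1$ we have $0<\tau_0=O(\varepsilon)$, so $\theta=O(\varepsilon)$ and $b^1=a+O(\varepsilon)$. The matrix $D^1$ is $\varepsilon$ times an orthogonal projection. This proves (1.17) for $k=1$.

*Part ii) Later steps.* Assume (1.17). Since $\nabla f(x^k)=O(\varepsilon)$, Lemma 1.3.4 applies for small $\varepsilon$. It gives $\rho=\frac67-z_k+O(K\varepsilon)$ and $0.45\le\rho\le0.55$. From $y^k=As^k+O(\varepsilon t_k)$ we find
$$R^{-k}y^k=t_k\big[(4-5\rho,\ 5-4\rho,\ 6-5\rho,\ 5-6\rho)+O(\varepsilon)\big],$$
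$$z_{k+1}=\frac{2(2\rho-1)(2-\rho)+O(\varepsilon)}{\rho\,t_k\,(6-5\rho+O(\varepsilon))^2}.$$

Where $z_k=\bar z+\eta$, we have $\rho\le(1-\eta)/2$, so $z_{k+1}<0$. Where $z_k=\bar z-\eta$, we have $\rho\ge(1+\eta)/2$, so $z_{k+1}>1$. Choose $J_{k+1}\subset J_k$ with $z_{k+1}(J_{k+1})=Z$.

On this interval $\tau_k>0$, and the last display forces $\rho=\frac12+O(\varepsilon)$. Hence $b^{k+1}=a+O(\varepsilon)$, with a constant independent of $K$. The bound on $D^{k+1}$ follows from (1.11). We may thus fix $K$ first and $\varepsilon$ second, and the induction closes.

*Part iii) The run.* Take $\theta\in\bigcap_kJ_k$. Then all curvatures are positive and $0\ne x^k\to0$. Both $\Delta_0$ and $F(x^1)-F(x^0)$ equal $-\frac57+O(\varepsilon)$. For $k\ge1$, both $\Delta_k$ and $F(x^{k+1})-F(x^k)$ equal $(-\frac12+O(\varepsilon))t_k$. So (1.4) holds. ∎

The starting point in this proof is finely tuned, which leaves open whether BFGS identifies from almost every start. The next theorem shows that it does not. The idea is to choose the second derivatives of $f$ along the cycle so that the cycle becomes attracting.

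**Theorem 1.3.7 (an open set of starting data)** *There are $f\in\mathscr C^\infty(\mathbf R^4)$ and a point $\bar x^0$ such that $f+\|\cdot\|_1$ is sharp, and every pair $(x^0,H^0)$ near $(\bar x^0,I)$, with $H^0$ symmetric, generates a failing BFGS run.*

*Proof.* We choose a large integer $m$ and then a small $\varepsilon>0$. The $O$-constants are independent of $m$, $\varepsilon$ and $k$.

*Part i) The objective near the origin.* Let $\alpha_k=\varepsilon/(k+m)!$ and $\bar t_k=2^{-k}\varepsilon$. For $k\ge1$, put $\bar x^k=\bar t_ke_k$ and
$$\bar g^k=-\sum_{j\ge k}\big(\alpha_jR^{j+1}a-\tfrac5{28}\alpha_j^2e_j\big),\qquad u^k=\tfrac37\alpha_{k-1}e_{k-1}-\tfrac67\alpha_ke_{k+1}-\tfrac{13}2\alpha_ke_{k+2},$$
$$f_k(x)=\chi\big(4(x-\bar x^k)/\bar t_k\big)\Big[\langle\bar g^k,x-\bar x^k\rangle+\langle u^k,x\rangle(x_k/\bar t_k-1)\Big].$$
The supports of the $f_k$ are disjoint and avoid the origin. For each fixed $j$, the derivatives of $f_k$ of order $j$ are $O(\alpha_{k-1}\bar t_k^{\,1-j})$, which is summable in $k$. So $\sum_{k\ge1}f_k$ is $\mathscr C^\infty$, and its gradient is $O(\varepsilon)$. For $|\delta|<1/8$, its gradient at $(1+\delta)\bar x^k$ is $\bar g^k+\delta u^k$.

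*Part ii) The first step.* Define
$$\lambda_0=\frac{\langle Ra,e_1+\bar g^1\rangle}{|a|^2-\bar z\bar t_1},\qquad\bar g^0=\bar g^1-\lambda_0Ra,\qquad\bar x^0=\bar x^1+e_1+\bar g^0.$$
As $\varepsilon\to0$ we have $|\bar x^0|^2\to37/55$, so we may assume $|\bar x^0|>3/4$. Set
$$f(x)=\chi\big(2(x-\bar x^0)\big)\big(c+\langle\bar g^0,x-\bar x^0\rangle\big)+\sum_{k\ge1}f_k(x).$$
Take $c$ so large that the first term is nonnegative and (1.4) holds strictly for the step from $\bar x^0$ to $\bar x^1$. Then the problem is sharp.

From $(\bar x^0,I)$, the subproblem gives $x^1=\bar x^1$, with subgradient $e_1$. We have $y^0=\lambda_0Ra$ and $\tau_0=\lambda_0^2\bar z\bar t_1>0$. Thus $b^1=a$, $z_1=\bar z$ and $D^1=O(\varepsilon)$.

The solution of (1.2) and its subgradient depend continuously on $(x^0,H^0)$. For nearby data the subgradient remains near $e_1$, so $x^1$ stays on the same axis. Write $x^k=(1+\delta_k)\bar x^k$ for iterates on the prescribed axes. By continuity and Lemma 1.3.4, there is a neighbourhood of $(\bar x^0,I)$ on which $\tau_0>0$, the first step satisfies (1.4), and $\delta_1$, $\delta_2$ and $D^2$ are $O(\varepsilon)$.

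*Part iii) Stability.* Suppose $x^k$ and $x^{k+1}$ have this form, with $\zeta_k=(\delta_k,\delta_{k+1})$ small. Then $R^{-k}y^k/\alpha_k$ equals
$$\Big(\tfrac37(1+\delta_{k+1})-\tfrac5{28}\alpha_k,\ \ \tfrac67(1+\delta_k),\ \ \omega_k,\ \ \tfrac47-\tfrac37(k+m)\delta_k-\tfrac{13\,\delta_{k+1}}{2(k+m+1)}\Big),$$
where $\omega_k=1+\frac{13}2\delta_k-\frac{6\,\delta_{k+1}}{7(k+m+1)}$. In the inner product of $y^k$ with $s^k$, the terms of first order in $\alpha_k$ cancel exactly. Hence
$$\tau_k=\tfrac5{28}\alpha_k^2t_k>0,\qquad b_0^{k+1}=\frac{6(1+\delta_k)}{7\omega_k},\qquad z_{k+1}=\frac{5(1+\delta_k)}{14(1+\delta_{k+1})\omega_k^2}.$$
In particular, $|b^{k+1}-a|+|z_{k+1}-\bar z|=O(\varepsilon+(k+m)|\zeta_k|)$.

As long as Lemma 1.3.4 has applied at the earlier iterations, $\nu(D^{k+1})+|\nabla f(x^{k+1})|=O(\varepsilon\kappa^k)$. If it applies at iteration $k+1$ as well, then $1+\delta_{k+2}=2\rho(1+\delta_{k+1})$. Expanding (1.10) gives

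$$\delta_{k+2}=\tfrac{12}7\delta_{k+1}-\tfrac67\delta_k+O\big(|\zeta_k|^2+|\zeta_k|/m+\varepsilon\kappa^k\big).\tag{1.18}$$

The linear part of the map $\zeta_k\mapsto\zeta_{k+1}$ has nonreal eigenvalues of modulus $\sqrt{6/7}$. Choose a norm $\|\cdot\|$ on $\mathbf R^2$ in which it has operator norm $\sqrt{6/7}$. Fix $\lambda$ with $\max\{\kappa,\sqrt{6/7}\}<\lambda<1$.

We claim that $\|\zeta_k\|\le\sqrt\varepsilon\,\lambda^k$ for all $k\ge1$. Part ii) gives the case $k=1$. Suppose the claim holds up to $k$. Since $\sup_k(k+m)\lambda^k<\infty$, Lemma 1.3.4 applies at iteration $k+1$ once $\varepsilon$ is small in terms of $m$. By (1.18),
$$\|\zeta_{k+1}\|\le\big(\sqrt{6/7}+O(\sqrt\varepsilon+1/m)\big)\sqrt\varepsilon\,\lambda^k\le\sqrt\varepsilon\,\lambda^{k+1}$$
for $m$ large and $\varepsilon$ small. This proves the claim.

Thus all curvatures are positive and $0\ne x^k\to0$. For $k\ge1$, both $\Delta_k$ and $F(x^{k+1})-F(x^k)$ equal $-(1-\rho+O(\varepsilon))t_k$, with $\rho\le0.55$. So (1.4) holds. ∎

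We can now collect the results. Say that the update $\phi$ *identifies on* a class of functions if the following holds for every $f$ in the class, in every dimension, and for every proper lsc convex $P$: each $\phi$-run that converges to a nondegenerate minimizer eventually lies on its active manifold.

**Theorem 1.3.8 (classification)** *Let $\phi\in[0,1]$.*

i. *The update identifies on the strongly convex $\mathscr C^2$ functions if and only if $\phi<1$.*

ii. *It identifies on the convex $\mathscr C^2$ functions if and only if $\phi=0$.*

iii. *It does not identify on the class of all $\mathscr C^2$ functions.*

*Parts ii and iii remain true with $\mathscr C^\infty$ in place of $\mathscr C^2$.*

*Proof.* Theorem 1.3.1 gives the positive statements. Theorem 1.3.2 completes i, and Theorem 1.3.5 completes ii. Part iii follows from Theorem 1.3.5 when $\phi>0$, and from Theorem 1.3.6 or 1.3.7 when $\phi=0$. ∎

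## 1.4 Conclusion

For unit Armijo steps with positive curvature, BFGS is the only member of the convex Broyden class for which Hare's theorem holds on all convex problems without a bound on $H^k$. On nonconvex problems the bound cannot simply be dropped even for BFGS, and excluding a null set of starting data does not help.

The results concern updates that are neither damped nor skipped. A safeguard of the form $\tau_k\ge c|s^k|^2$ would interfere with the runs of Theorems 1.3.6 and 1.3.7. For $c<1$, however, it accepts every update in Theorem 1.3.2 once $\varepsilon\le1-c$. That example is only shown to be $\mathscr C^2$. We do not know whether DFP identifies on strongly convex functions with a Lipschitz Hessian.

The examples also separate the two main theorems of [6]. The second of these confirmed Tseng's conjecture that
$$p^k=\operatorname{argmin}_p\{\langle\nabla f(x^k),p\rangle+\tfrac r2|p-x^k|^2+P(p)\}$$
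identifies the active manifold, whichever method generates $x^k$. Along each of our failing runs, and for any fixed $r>0$, we eventually have $\|rx^k-\nabla f(x^k)\|_\infty<1$, so that $p^k=0$. Tseng's subproblem therefore finds a manifold that the quasi-Newton iterates never reach.
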